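\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sym}{\mathbin{\tilde{\otimes}}}

\begin{document}

\title{Asymptotically shortest confidence interval for the correlation between latent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kimura \cite{K} studied a confidence interval for the correlation between two latent It\^o processes whose time integrals, multiplied by a large factor $a_n$, are observed at $b_n$ times with martingale noise. The consistency theorem for the variance estimators in that paper assumes $b_n^{5/2}/a_n\to0$, which forces the interval to be much longer than $a_n^{-1/5}$. We construct correlation estimators and consistent estimators of their asymptotic variances with no relation between $a_n$ and $b_n$. The intervals have length of order $b_n^{-1/2}+a_n^{-1/4}$, and the noise may be correlated with the latent processes. For doubly stochastic Poisson processes with diffusion intensities we prove a local minimax bound with the exact constant, for all sequences $a_n,b_n\to\infty$. It is attained by an interval computed from the counts alone.
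\end{abstract}

\section{Introduction}

Sample correlations of financial data become unreliable at very high frequencies (Epps \cite{Epps}). For prices there are remedies for non-synchronous trading (Hayashi and Yoshida \cite{HY}) and for additive noise (Zhou \cite{Zhou}, Jacod et al.\ \cite{JLMPV}). For counts of orders or trades, the quantity of interest is the correlation between unobserved intensities, and the noise is the randomness of the counts themselves.

We use the model of Kimura and Yoshida \cite{KY}. On a stochastic basis $(\Omega,\F,(\F_t),P)$ with a finite-dimensional Wiener process $w$, consider the $\mathbb{R}^2$-valued processes
\begin{align}\label{model}
X^n_t=X^n_0+\int_0^t\mu^n_s\,ds+\int_0^t\sigma^n_s\,dw_s,\qquad
Y^n_t=Y^n_0+a_n\int_0^tX^n_s\,ds+M^n_t,
\end{align}
where $M^n$ is a martingale. Only $Y^n$ is observed, at the times $t_k=kT/b_n$, $0\le k\le b_n$. The main example is a counting process with intensity $a_nX^n$. We let the latent process depend on $n$ in order to include local alternatives. With $^\star$ denoting transposition, the target is
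\begin{align*}
R_n=\rho(U_n),\qquad U_n=\int_0^Tc^n_t\,dt,\qquad c^n=\sigma^n\sigma^{n\star},\qquad
\rho(U)=\frac{U^{12}}{\sqrt{U^{11}U^{22}}}.
\end{align*}

Kimura and Yoshida \cite{KY} estimate $R_n$ from the second differences of $Y^n$ and prove mixed normality at the rate $b_n^{-1/2}$. Kimura \cite[Theorems 3.1 and 3.2]{K} gives consistent estimators of the asymptotic variance, and hence a confidence interval. Both results assume $b_n^{5/2}/a_n\to0$. This makes the bias due to the noise, which is of order $b_n^2/a_n$, negligible against $b_n^{-1/2}$.

Later work corrects such biases. Stoltenberg et al.\ \cite{SMZ} prove a central limit theorem for two-scales estimators of the covariation of spot processes, including intensities. Potiron et al.\ \cite{PSVY} give feasible inference for the integrated volatility of the baseline of a Hawkes process; they allow self-excitation and jumps of the baseline, which are not treated here. Efficient procedures are known in related models: additive Gaussian noise (Gloter and Jacod \cite{GJ}, Rei\ss\ \cite{R}, Bibinger et al.\ \cite{BHMR}) and a blurred Brownian motion with Gaussian errors (Berglund \cite{Be}). Information bounds are also known for integrated diffusions without noise (Gloter and Gobet \cite{GG}, Fukasawa and Ogihara \cite{FO}). Altmeyer and Bibinger \cite{AB} extend the limit theorem of \cite{BHMR} to random volatility and independent i.i.d.\ noise. They call the estimator quasi-efficient, because the lower bound concerns Gaussian noise and deterministic or independent volatility.

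The fourth-root rate is familiar from this literature. To our knowledge, however, neither the sharp bound for counting data nor an interval attaining it has been obtained. The Gaussian bounds cannot simply be transferred, since the equivalence of Poisson and Gaussian experiments (Brown et al.\ \cite{BCLZ}) requires more regularity than a Brownian path has. We prove the following.
\begin{itemize}
\item For arbitrary $a_n,b_n\to\infty$ there are consistent variance estimators and asymptotically exact intervals of length of order $b_n^{-1/2}+a_n^{-1/4}$. The covariance of the noise is unknown and random, and its correlation with $w$ need not vanish.
\item For doubly stochastic Poisson processes with diffusion intensities, our first interval cannot be shortened by any constant factor. This holds whether $a_n/b_n^2$ tends to zero, to infinity, or to neither. Knowledge of $a_n$ is not needed.
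\end{itemize}

Several ingredients are borrowed. The estimators adapt the local method of moments of \cite{R,BHMR}. One of our two noise corrections is the autocovariance correction of \cite{Zhou}. The variance estimator takes differences of neighbouring blocks, as do the second estimator of \cite{K} and the observed asymptotic variance of Mykland and Zhang \cite{MZ}. In the lower bound we reveal the latent process at the ends of blocks, as in \cite{GJ,GG}, and use the $L^2$-regularity method of Le Cam and Jeganathan \cite{Je}. Bounds for random functionals of volatility, without noise, are due to Cl\'ement et al.\ \cite{CDG}.

Section \ref{assumption} contains the conditions and Section \ref{result} the estimators and theorems. The proofs are in Section \ref{proof}. Section \ref{example} returns to the example of \cite{K}.

\section{Assumptions}\label{assumption}

Throughout, $a_n\to\infty$ and $b_n\to\infty$. Suppressing the index $n$, put
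\begin{align*}
\delta=\frac{T}{b_n},\qquad \eta=\frac1{a_n\delta^2},\qquad \ell=1+\sqrt\eta,\qquad
\ep=(\ell\delta)^{1/2}=(\delta+a_n^{-1/2})^{1/2}.
\end{align*}
The basis satisfies the usual conditions, coefficients are progressively measurable, and $L$ is a constant independent of $n$. Convergence of processes is uniform on $[0,T]$ in probability.

Call a sequence of processes $f^n$ \emph{regular} if $f^n_t=\tilde f^n_{\varphi_n(t)}$, where $\tilde f^n$ is a continuous It\^o process whose drift and diffusion coefficients are bounded by $L$, and $\varphi_n\ge0$ is a deterministic measurable function with $0\le t-\varphi_n(t)\le L\ep^2$. The usual case is $\varphi_n(t)=t$. The lag is allowed so that Euler schemes are included.

\begin{itemize}
\item[\bf{[A]}] $\mu^n$ and $\sigma^n$ are bounded by $L$ and converge to c\`adl\`ag adapted processes $\mu$ and $\sigma$. The sequence $c^n$ is regular.

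\item[\bf{[B]}] $\bar M^n=a_n^{-1/2}M^n$ is a square integrable martingale with $\bar M^n_0=0$, continuous part $\int\beta^n dw$, and $\langle\bar M^n\rangle_t=\int_0^tv^n_s\,ds$. Moreover:
\begin{itemize}
\item[(i)] its jumps are bounded by $L\ep$;
\item[(ii)] $\beta^n$ and $v^n$ are bounded by $L$ and converge to c\`adl\`ag adapted processes $\beta$ and $v$, and $r^n=\sigma^n\beta^{n\star}$ is regular;
\item[(iii)] with $c=\sigma\sigma^\star$ and $r=\sigma\beta^\star$, the process
$\Sigma=\bigl(\begin{smallmatrix}c&r\\ r^\star&v\end{smallmatrix}\bigr)$
is continuous and $\Sigma\ge L^{-1}I_4$.
\end{itemize}

\item[\bf{[C]}] The components of $Y^n$ are counting processes starting at $0$, without common jumps, with intensity $a_nX^n$.

\item[\bf{[H]}] The block length $h=h_n\in\delta\mathbb{N}$ is deterministic and $\ep^{7/4}\le h\le\ep^{5/4}$.
\end{itemize}

Conditions hold \emph{locally} if, for each $\kappa>0$, the models and their limit coefficients agree on $[0,T]$, with probability at least $1-\kappa-o(1)$, with a sequence that satisfies them on an extension of the basis.

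\begin{remark}\label{remC}
Under [C] we have $\beta^n=0$, $v^n=\diag X^n$ and $[Y^n]=\diag Y^n$, and the jumps of $\bar M^n$ have size $a_n^{-1/2}\le\ep^2$. Suppose also that $X^n=X$ satisfies condition [A] of \cite{K}, that is, $\mu$ is c\`adl\`ag and $\sigma$ is an It\^o process with c\`adl\`ag coefficients. If $X$ has positive components and $c$ is positive definite, then [A], [B] and $r=0$ hold locally. To see this, stop when one of the bounds is reached, and continue with frozen $\sigma$ and independent Brownian noise with the frozen covariance $v$.
\end{remark}

\begin{remark}
In \cite{K} the noise is negligible, so only bounds on its size are imposed, and $c$ may be singular. Here the noise can contribute to the limit, and [B] describes it more closely. On the other hand, [B] contains no relation between $a_n$ and $b_n$, and $d\langle M^n,w\rangle/dt$ may have the full order $a_n^{1/2}$.
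\end{remark}

\section{Results}\label{result}

For matrices let $A\cdot B=\tr(AB^\star)$ and $|A|^2=A\cdot A$. For vectors let $x^\otimes=xx^\star$ and $x\sym y=(xy^\star+yx^\star)/2$. Let $\Sy$ be the Euclidean space of symmetric $2\times2$ matrices. For invertible $C\in\Sy$, let $\D(C)$ be the self-adjoint operator $H\mapsto C^{-1}HC^{-1}$ on $\Sy$. Put
\begin{align*}
p(\omega)=\frac{2+\cos\omega}{3},\qquad u(\omega)=\frac{2-2\cos\omega}{p(\omega)}\qquad(0\le\omega\le\pi).
\end{align*}
The function $u$ increases from $0$ to $12$, $u(\omega)\sim\omega^2$ at $0$, and $p\,(1+u/6)=1$.

\subsection{Correlation estimator}

Write $h=(m+2)\delta$, $\tau_j=jh$ and $j_n=\lfloor T/h\rfloor-1$. The block $B_j=(\tau_j,\tau_{j+1}]$ consists of the cells $I_{jk}=(\tau_j+k\delta,\tau_j+(k+1)\delta]$, $0\le k\le m+1$. With $p_l=p(\pi l/m)$ and $u_l=u(\pi l/m)$, define
\begin{align*}
\Lambda_{jk}(t)&=\bigl(1-|t-\tau_j-(k+1)\delta|/\delta\bigr)^+&&(0\le k\le m),\\
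\phi_{jl}&=\Bigl(\frac{2}{m\delta p_l}\Bigr)^{1/2}\sum_{k=1}^{m-1}\sin\Bigl(\frac{\pi lk}{m}\Bigr)\Lambda_{jk}&&(1\le l\le m-1).
\end{align*}
Let $d_{lk}$ be the slope of $\phi_{jl}$ on $I_{jk}$. If $\phi$ is a linear combination of the $\Lambda_{jk}$, its left derivative $\phi'$ is constant on cells. Hence
\begin{align*}
Y(\phi)=-a_n^{-1}\int\phi'(t)\,dY^n_t
\end{align*}
depends only on the sampled values of $Y^n$. We remove the noise from $Y(\phi_{jl})^\otimes$ in two ways:
\begin{align*}
Q^1_{jl}&=Y(\phi_{jl})^\otimes-a_n^{-2}\sum_{k=1}^md_{lk}^2\int_{I_{jk}}d[Y^n],\\
Q^2_{jl}&=p_l\Bigl\{Y(\phi_{jl})^\otimes+\delta^2\sum_{k=1}^md_{lk}^2\,Y(\Lambda_{j,k-1})\sym Y(\Lambda_{jk})\Bigr\}.
\end{align*}
The first uses $[Y^n]$ at the sampling times, which is observed under [C]. The second is available for any noise.

The weights are estimated from the preceding block. With $J=\lceil h^{-1/8}\rceil$, set
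\begin{align*}
\hat c_j=\frac1J\sum_{l=1}^JY(\phi_{j-1,l})^\otimes,\qquad
\hat v_j=\frac{1}{2(m+1)\delta}\sum_{k=0}^mY(\Lambda_{j-1,k})^\otimes-\frac{\hat c_j}{3},
\end{align*}
and $\hat C_{jl}=\hat c_j+u_l\hat v_j$. For $i=1,2$ define
\begin{align*}
\hat S^i_j=h\Bigl(\sum_{l=1}^{m-1}\D(\hat C_{jl})\Bigr)^{-1}\sum_{l=1}^{m-1}\D(\hat C_{jl})Q^i_{jl},\qquad
\hat U_{n,i}=\sum_{j=2}^{j_n}\hat S^i_j,\qquad \hat R_{n,i}=\rho(\hat U_{n,i}).
\end{align*}
Expressions that are undefined are set to zero. This happens with probability tending to zero.

\subsection{$\Gamma$ and $\Xi$ estimators}

Define a self-adjoint operator $\hat\Gamma_{n,i}$ on $\Sy$ by
\begin{align*}
A\cdot\hat\Gamma_{n,i}A=\frac1{2\ep^2}\sum_{j=2}^{j_n-1}\bigl\{A\cdot(\hat S^i_{j+1}-\hat S^i_j)\bigr\}^2,
\end{align*}
and put $\hat\Xi_{n,i}=\nabla\rho(\hat U_{n,i})\cdot\hat\Gamma_{n,i}\nabla\rho(\hat U_{n,i})$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The confidence interval is
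\begin{align*}
\mathcal C_{n,i}=\bigl[\hat R_{n,i}-z_\alpha\ep\,\hat\Xi_{n,i}^{1/2},\ \hat R_{n,i}+z_\alpha\ep\,\hat\Xi_{n,i}^{1/2}\bigr].
\end{align*}
Both $\ep$ and $a_n$ cancel from $\mathcal C_{n,i}$, because $\rho$ is homogeneous of degree zero. Thus $a_n$ enters only through the choice of $h$.

\subsection{The efficient variance}

For positive definite $c,v\in\Sy$ let
\begin{align*}
\mathcal I_n(c,v)=\frac1\pi\int_0^\pi\D\bigl(c+\eta u(\omega)v\bigr)\,d\omega,\qquad
\gamma_n(c,v)=2\bigl(\ell\,\mathcal I_n(c,v)\bigr)^{-1}.
\end{align*}
With $U=\int_0^Tc_t\,dt$, put
\begin{align*}
\Gamma_n=\int_0^T\gamma_n(c_t,v_t)\,dt,\qquad \Xi_n=\nabla\rho(U)\cdot\Gamma_n\nabla\rho(U).
\end{align*}
If $\eta\to\eta_\infty\in[0,\infty]$, then $\gamma_n$ converges locally uniformly to a smooth positive definite limit $\gamma$. This is clear for finite $\eta_\infty$. For $\eta_\infty=\infty$, the substitution $x=\sqrt\eta\,\omega$ gives $\ell\mathcal I_n\to\pi^{-1}\int_0^\infty\D(c+x^2v)\,dx$. Diagonalizing $c$ and $v$ simultaneously, we obtain
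\begin{align}\label{limits}
A\cdot\gamma(c,v)A=
\begin{cases}
2\tr(AcAc),&\eta_\infty=0,\\
8\tr\bigl(AcA\,c^{1/2}(c^{-1/2}vc^{-1/2})^{1/2}c^{1/2}\bigr),&\eta_\infty=\infty.
\end{cases}
\end{align}
The second expression has the form found for Gaussian noise in \cite{BHMR}.

\subsection{Consistency of the estimators}

We write $\to^{d_s}$ for $\F$-stable convergence in law. Normal limits are independent of $\F$.

\begin{theorem}\label{main}
Suppose that [A] and [B] hold locally and that [H] holds. For $i=1,2$ there are positive definite operators $\Gamma_{n,i}$, which are functions of the path of $\Sigma$ and are bounded in probability together with their inverses, with the following properties.

(a) $\hat\Gamma_{n,i}=\Gamma_{n,i}+o_p(1)$, and $\ep^{-1}\hat\Gamma_{n,i}^{-1/2}(\hat U_{n,i}-U_n)\to^{d_s}N(0,I_{\Sy})$.

(b) If $r=0$, then $\Gamma_{n,1}=\Gamma_n+o_p(1)$. If also $a_n/b_n^2\to0$, then $\Gamma_{n,2}=\Gamma_n+o_p(1)$.

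(c) If $b_n^{5/2}/a_n\to0$, the statements for $i=1$ remain true when the term containing $[Y^n]$ is omitted from $Q^1_{jl}$.
\end{theorem}

\begin{corollary}\label{ci}
Under the same conditions,
\begin{align*}
\frac{\hat R_{n,i}-R_n}{\ep\,\hat\Xi_{n,i}^{1/2}}\to^{d_s}N(0,1),\qquad P(R_n\in\mathcal C_{n,i})\to1-\alpha,
\end{align*}
and the length $|\mathcal C_{n,i}|$ is $O_p(b_n^{-1/2}+a_n^{-1/4})$. In the cases of Theorem \ref{main} (b), $\hat\Xi_{n,i}=\Xi_n+o_p(1)$.
\end{corollary}

For counting data the block length can be chosen from the observations.

\begin{proposition}\label{adaptive}
Suppose that [C] holds, and that [A], [B] and $r=0$ hold locally. Then Theorem \ref{main} (a) and Corollary \ref{ci} hold for $i=1$, with $\Gamma_{n,1}=\Gamma_n$, when $h$ is replaced by
\begin{align*}
\hat h=T\wedge\min\bigl\{t_k:\ t_k\ge\delta^{3/4},\ t_k^{5/3}(Y^{n,1}_{t_k}+Y^{n,2}_{t_k})\ge1\bigr\}.
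\end{align*}
\end{proposition}

\subsection{Optimality of the confidence interval}

Let $\mathcal O=(0,\infty)^2$. Let $\mu(t,x)$ and $c(t,x)$ be $C^2$ functions on $[0,\infty)\times\mathcal O$, with $c$ positive definite. Suppose that
\begin{align}\label{sde}
dX_t=\mu(t,X_t)\,dt+c(t,X_t)^{1/2}dw_t,\qquad X_0=x_0\in\mathcal O,
\end{align}
has an $\mathcal O$-valued solution on $[0,T]$. Let the basis also carry a Poisson random measure independent of $w$, from which counting processes are obtained by thinning. Denote by $\mathcal M(X)$ the set of sequences of models (\ref{model}) such that
\begin{itemize}
\item given $w$, the components of $Y^n$ are independent Poisson processes with intensity $a_nX^n$;
\item $X^n$, $\mu^n$ and $\sigma^n$ converge to $X$ and its coefficients, and [A], [B] and $r=0$ hold locally.
\end{itemize}
The variable $\Xi_n$, with $v_t=\diag X_t$, is the same for all members of $\mathcal M(X)$.

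\begin{theorem}\label{lower}
For any $a_n,b_n\to\infty$, any estimators $\tilde R_n$ based on $(Y^n_{t_k})_{k\le b_n}$, and any $z>0$,
\begin{align*}
\inf_{\mathcal M(X)}\ \liminf_{n\to\infty}P\bigl(|\tilde R_n-R_n|\le z\,\ep\,\Xi_n^{1/2}\bigr)\le2\Phi(z)-1.
\end{align*}
The estimators may use $a_n$, $x_0$ and the functions $\mu$ and $c$. For $\tilde R_n=\hat R_{n,1}$, the probability converges to $2\Phi(z)-1$ for every member of $\mathcal M(X)$.
\end{theorem}

\begin{corollary}\label{short}
Let $\mathcal C_n$ be intervals based on the same data, with $\liminf_nP(R_n\in\mathcal C_n)\ge1-\alpha$ throughout $\mathcal M(X)$. Then there is no $\theta<1$ such that $P(|\mathcal C_n|\le\theta|\mathcal C_{n,1}|)\to1$ throughout $\mathcal M(X)$.
\end{corollary}

\section{Proof}\label{proof}

The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$ and of the block, and $\|\cdot\|_q$ is the norm of $L^q(P)$. For $H\in\Sy$, the function $\omega\mapsto H\cdot\D(c+\eta u(\omega)v)H$ is decreasing and bounded. Comparing sums with integrals therefore gives
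\begin{align}\label{riemann}
\sum_{l=1}^{m-1}\D(c+\eta u_lv)=m\,\mathcal I_n(c,v)+O(1),
\end{align}
uniformly in $m$ and $n$, and locally uniformly in $(c,v)$. The same holds for the sum over $0\le l\le m$.

\subsection*{Proof of Theorem \ref{main}}

By localization we may assume [A] and [B]. Put
\begin{align*}
K=h/\ep^2=(m+2)/\ell,\qquad \lambda_l=1+\ell^2u_l\asymp1+\eta u_l\asymp1+(l/K)^2.
\end{align*}
By [H], $h=o(\ep)$ and $K\ge h^{-1/7}$, so $J=o(K)$. Also $\sum_l\lambda_l^{-1}\asymp\sum_l\lambda_l^{-2}\asymp K$.

Let $Z=(\int\sigma^ndw,\bar M^n)$. This is an $\mathbb{R}^4$-valued martingale with $d\langle Z\rangle_t=\Sigma^n_tdt$, where $\Sigma^n$ is formed from $c^n$, $r^n$ and $v^n$. The variable
\begin{align*}
\varpi_n=\sup\{|\Sigma^n_t-\Sigma_s|:|t-s|\le\ep^{5/4}\}
\end{align*}
is bounded and tends to $0$ in probability. With $\bar\mu^n=(\mu^n,0)$, integration by parts gives
\begin{align*}
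Y(\phi)=\int F_\phi(t)\,(dZ_t+\bar\mu^n_tdt),\qquad F_\phi=\bigl(\phi I_2,\ -a_n^{-1/2}\phi'I_2\bigr).
\end{align*}

We first study quadratic forms on one block $B=(\tau,\tau+h]$, omitting the index $j$. Let $Q=\sum_\nu W_\nu\cdot\bigl(Y(\phi_\nu)\sym Y(\psi_\nu)\bigr)$ be a finite sum, where $\phi_\nu,\psi_\nu$ are linear combinations of the $\Lambda_k$ and the $W_\nu\in\Sy$ are bounded and $\F_\tau$-measurable. Its \emph{kernel} is
\begin{align*}
G(s,t)=\frac12\sum_\nu\bigl\{F_{\phi_\nu}(s)^\star W_\nu F_{\psi_\nu}(t)+F_{\psi_\nu}(s)^\star W_\nu F_{\phi_\nu}(t)\bigr\}=G(t,s)^\star.
\end{align*}
On the diagonal $s=t$, its $2\times2$ blocks are
\begin{align}\label{diag}
\begin{gathered}
G_{11}=\sum_\nu\phi_\nu\psi_\nu W_\nu,\qquad G_{22}=a_n^{-1}\sum_\nu\phi_\nu'\psi_\nu'W_\nu,\\
G_{12}=G_{21}=-\tfrac12a_n^{-1/2}\sum_\nu(\phi_\nu\psi_\nu)'W_\nu.
\end{gathered}
\end{align}
In particular $\int_BG_{12}(t,t)\,dt=0$. It\^o's formula gives
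\begin{align}\label{ito}
Q=\xi+\int_BG(t,t)\cdot d[Z]_t+e,
\end{align}
where
\begin{gather*}
\xi=\int_Bg_t^\star dZ_t,\qquad g_t=2\int_{(\tau,t)}G(t,s)\,dZ_s,\qquad f_t=\int_BG(t,s)\,dZ_s,\\
e=2\int_B\bar\mu_t^{n\star}f_t\,dt+\iint_{B^2}\bar\mu_s^{n\star}G(s,t)\bar\mu^n_t\,ds\,dt.
\end{gather*}
For $1\le D\le K$, say that $G$ has \emph{order $D$} if
\begin{align*}
\sup_{s,t}|G(s,t)|\lesssim h^{-1},\qquad \sup_t\int_B|G(s,t)|^2ds\lesssim(hD)^{-1}.
\end{align*}
Put $\|G\|^2=\iint|G|^2$ and $V(G,\Sigma)=2\|\Sigma^{1/2}G\,\Sigma^{1/2}\|^2$.

\begin{lemma}\label{forms}
If $G$ has order $D$, then for each $q\ge2$
\begin{gather*}
\|g_t\|_q+\|f_t\|_q\lesssim(hD)^{-1/2},\qquad \|\xi\|_q\lesssim D^{-1/2},\qquad \|e\|_q\lesssim(h/D)^{1/2},\\
\Bigl\|Q-\int_BG(t,t)\cdot\Sigma^n_t\,dt\Bigr\|_q\lesssim D^{-1/2},\qquad
\bigl\|E[\xi^2|\F_\tau]-V(G,\Sigma_\tau)\bigr\|_1\lesssim\frac{\|\varpi_n\|_2}{D}.
\end{gather*}
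\end{lemma}

\begin{proof}
We use the Burkholder--Rosenthal inequality
\begin{align*}
\|N_T\|_q\lesssim\|\langle N\rangle_T^{1/2}\|_q+\bigl\|\sup_t|\Delta N_t|\bigr\|_q
\end{align*}
for martingales starting at $0$. For $g_t$ and $f_t$ it gives the bound $(hD)^{-1/2}+\ep/h$, and $\ep/h=(hK)^{-1/2}$. Since $g$ is predictable,
\begin{align}\label{jumps}
E\sum_{t\in B}|g_t|^q|\Delta Z_t|^q\lesssim\ep^{q-2}\int_BE|g_t|^q\,dt.
\end{align}
As $\ep^2\le h$, the bound on $\xi$ follows. The first term of $e$ is bounded by Minkowski's inequality, and the second is $O(h\|G\|)=O(hD^{-1/2})$.

The martingale $[Z]-\langle Z\rangle$ has jumps $O(\ep^2)$, and its predictable variation has density $O(\ep^2)$. The integral of $G(t,t)$ against it is thus $O(\ep h^{-1/2}+\ep^2/h)=O(K^{-1/2})$ in $L^q$. With (\ref{ito}), this proves the fourth bound.

Finally, $E[\xi^2|\F_\tau]=\int_BE[g_t^\star\Sigma^n_tg_t|\F_\tau]\,dt$ and
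\begin{align*}
E[g_t^\otimes|\F_\tau]=4\int_\tau^tG(t,s)E[\Sigma^n_s|\F_\tau]G(t,s)^\star ds.
\end{align*}
Replace $\Sigma^n$ by $\Sigma_\tau$ in the first identity and then in the second. The result is $V(G,\Sigma_\tau)$. Each replacement costs $O(\|\varpi_n\|_2/D)$ in $L^1$, by the bounds on $\|g_t\|_4$ and $\|G\|$.
\end{proof}

The Gram matrices of $(\Lambda_k)_{1\le k<m}$ and $(\Lambda_k')_{1\le k<m}$ are tridiagonal Toeplitz matrices, with rows $\delta(\frac16,\frac23,\frac16)$ and $\delta^{-1}(-1,2,-1)$. The sine vectors diagonalize both, so
\begin{align}\label{orth}
\int\phi_l\phi_{l'}=1_{\{l=l'\}},\qquad \delta^2\int\phi_l'\phi_{l'}'=u_l1_{\{l=l'\}}.
\end{align}
Directly from the definitions, $\phi_l^2\lesssim1/h$ and $\delta^2d_{lk}^2\lesssim u_l/h$. Hence $|F_{\phi_l}|^2\lesssim\lambda_l/h$. Also $|F_{\Lambda_k}|\lesssim\ell$.

Two kinds of forms will occur. By (\ref{orth}), a \emph{spectral} form $\sum_lW_l\cdot Y(\phi_l)^\otimes$ satisfies
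\begin{align}\label{spectral}
|G|\lesssim\frac1h\sum_l\lambda_l|W_l|,\qquad \int_B|G(s,t)|^2ds\lesssim\frac1h\sum_l\lambda_l^2|W_l|^2.
\end{align}
A \emph{banded} form is $\sum_{|k-k'|\le1}W_{kk'}\cdot(Y(\Lambda_k)\sym Y(\Lambda_{k'}))$ with $|W_{kk'}|\lesssim(h\ell^2)^{-1}$. Its kernel vanishes for $|s-t|>3\delta$, so
\begin{align}\label{banded}
|G|\lesssim\frac1h,\qquad \int_B|G(s,t)|^2ds\lesssim\frac{\delta}{h^2}=\frac1{hK\ell}.
\end{align}

\begin{lemma}\label{pilot}
Let $C_{jl}=c_{\tau_j}+\eta u_lv_{\tau_j}$. Then $\max_{j,l}\lambda_l^{-1}|\hat C_{jl}-C_{jl}|\to^p0$.
\end{lemma}

\begin{proof}
Fix $A\in\Sy$. The form $A\cdot\hat c_j$ is spectral and $\ell^{-2}A\cdot(\hat v_j+\hat c_j/3)$ is banded. Both kernels have order $J$. By Lemma \ref{forms}, each form differs from $\int G(t,t)\cdot\Sigma_{\tau_j}dt$ by $O_p(h^{-1/q}J^{-1/2})+O(\varpi_n)$, uniformly over the at most $T/h$ blocks. This is $o_p(1)$ for $q>16$. By (\ref{diag}) and (\ref{orth}), the two integrals are
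\begin{align*}
\frac1J\sum_{l\le J}A\cdot C_{jl}=A\cdot c_{\tau_j}+O(J^2/K^2)
\qquad\text{and}\qquad \ell^{-2}A\cdot(c_{\tau_j}/3+\eta v_{\tau_j}).
\end{align*}
Thus $\max_j|\hat c_j-c_{\tau_j}|=o_p(1)$ and $\max_j|\hat v_j-\eta v_{\tau_j}|=o_p(\ell^2)$.
\end{proof}

Choose constants $\kappa_n\to0$ such that $|\hat C_{jl}-C_{jl}|\le\kappa_n\lambda_l$ for all $j,l$ with probability tending to one. In every block where one of these inequalities fails, replace all the $\hat C_{jl}$ by $C_{jl}$. This preserves $\F_{\tau_j}$-measurability and changes the estimators with vanishing probability. We may therefore assume that the inequalities always hold.

Fix $A\in\Sy$ with $|A|=1$. Given matrices $C_l\asymp\lambda_lI_2$, put
\begin{align*}
\mathcal N=\sum_l\D(C_l),\qquad W_l=\D(C_l)\mathcal N^{-1}A.
\end{align*}
Then $\mathcal N\asymp KI_{\Sy}$, and
\begin{align}\label{weights}
\sum_lW_l=A,\qquad |W_l|\lesssim K^{-1}\lambda_l^{-2}.
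\end{align}
For $C_l=\hat C_{jl}$ we have $A\cdot\hat S^i_j=h\sum_lW_l\cdot Q^i_{jl}$. Let $G^i$ be the kernel of $\sum_lW_l\cdot Q^i_l$, leaving out the term with $[Y^n]$ when $i=1$.

\begin{lemma}\label{kernels}
(a) $G^1$ and $G^2$ have order $K$, and $\|G^2-G^1\|^2\lesssim(K\ell)^{-1}$.

(b) If each $C_l$ is changed by at most $\kappa\lambda_l$, with $\kappa$ small, then $G^i$ changes by $O(\kappa K^{-1/2})$ in the norm $\|\cdot\|$.

(c) $\int_BG^i_{11}(t,t)\,dt=A$, and $G^2_{22}(t,t)=0$ for all $t$.

(d) $\|G^i\|^2\asymp K^{-1}$.
\end{lemma}

\begin{proof}
(a) For $G^1$, use (\ref{spectral}) and (\ref{weights}). The difference $G^2-G^1$ is the sum of a spectral kernel with weights $(p_l-1)W_l$ and a banded kernel, because
\begin{align*}
\Bigl|\sum_lp_l\delta^2d_{lk}^2W_l\Bigr|\lesssim\frac1h\sum_lu_l|W_l|\lesssim\frac1{h\ell^2}.
\end{align*}
Now apply (\ref{spectral}), (\ref{banded}) and $(1-p_l)^2\le u_l\le\lambda_l/\ell^2$.

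(b) The operators $\D(C_l)$ and $\mathcal N^{-1}$ change by $O(\kappa\lambda_l^{-2})$ and $O(\kappa/K)$, so $W_l$ changes by $O(\kappa K^{-1}\lambda_l^{-2})$. The kernels are linear in the weights, and the estimates in (a) apply to the change.

(c) For $i=1$, (\ref{orth}) shows that the integral is $\sum_lW_l$. For $i=2$ it is $\sum_lp_l(1+u_l/6)W_l=\sum_lW_l$, since $\int\Lambda_{k-1}\Lambda_k=\delta/6$. The last claim follows from (\ref{diag}) and $\delta^2\Lambda_{k-1}'\Lambda_k'=-1_{I_k}$.

(d) The upper bounds follow from (a). By (\ref{orth}) and the Cauchy--Schwarz inequality,
\begin{align*}
\|G^1\|^2=\sum_l(1+\eta u_l)^2|W_l|^2\ge\Bigl(\sum_l(1+\eta u_l)^{-2}\Bigr)^{-1}\gtrsim K^{-1}.
\end{align*}
By (a), the same bound holds for $G^2$ when $\ell$ exceeds a constant. To treat bounded $\ell$, note that $G^2_{11}$ is affine in each variable on $I_k\times I_k$. Equivalence of norms and scaling give $|\int_{I_k}G^2_{11}(t,t)dt|^2\lesssim\iint_{I_k^2}|G^2_{11}|^2$. Summing over the cells and using (c), we get $1\lesssim(m+2)\|G^2\|^2=K\ell\|G^2\|^2$.
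\end{proof}

Let $\mathcal K$ be a compact convex set of positive definite $4\times4$ matrices containing all values of $\Sigma_t$. For $\Sigma\in\mathcal K$ with diagonal blocks $c,v$, take $C_l=c+\eta u_lv$. Since $G^i$ is linear in $A$, we can define self-adjoint operators by
\begin{align*}
A\cdot\gamma_{n,i}(\Sigma)A=K\,V(G^i,\Sigma),\qquad \Gamma_{n,i}=\int_0^T\gamma_{n,i}(\Sigma_t)\,dt.
\end{align*}
By Lemma \ref{kernels}, $\gamma_{n,i}\asymp I_{\Sy}$ on $\mathcal K$, and the functions $\gamma_{n,i}$ are Lipschitz uniformly in $n$.

If $\Sigma$ is block diagonal, (\ref{orth}) gives
\begin{align*}
V(G^1,\Sigma)=2\sum_l\tr(W_lC_lW_lC_l)=2A\cdot\mathcal N^{-1}A.
\end{align*}
Hence, by (\ref{riemann}) and Lemma \ref{kernels} (a),
\begin{align}\label{effvar}
\gamma_{n,1}(\Sigma)=\gamma_n(c,v)+O(K^{-1}),\qquad \gamma_{n,2}(\Sigma)=\gamma_{n,1}(\Sigma)+O(\ell^{-1/2}).
\end{align}
This proves part (b) of the theorem.

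Now fix $i$. Let $G_j$, $\xi_j$ and $e_j$ be the kernel and the terms of (\ref{ito}) on $B_j$, with $C_l=\hat C_{jl}$. Put $\zeta_j=h\xi_j/\ep$.

\begin{lemma}\label{expansion}
We have $A\cdot\hat S^i_j=\int_{B_j}A\cdot c^n_t\,dt+\ep\zeta_j+\mathcal R_j$, where $\|\mathcal R_j\|_2\lesssim h^{3/2}$ and $\sum_j\mathcal R_j=o_p(\ep)$.
\end{lemma}

\begin{proof}
Consider the term $\int G_{j,22}(t,t)\cdot d[\bar M^n]_t$ in (\ref{ito}). For $i=1$ it is exactly the correction that was subtracted, since $[Y^n]=a_n[\bar M^n]$. For $i=2$ it vanishes. Thus $\mathcal R_j=he_j+e_j'$, where
\begin{align*}
e_j'=\int_{B_j}\bigl\{(hG_{j,11}(t,t)-A)\cdot c^n_t+2hG_{j,12}(t,t)\cdot r^n_t\bigr\}dt.
\end{align*}
The two weight functions here are bounded, $\F_{\tau_j}$-measurable, and have integral zero. We may therefore replace $c^n_t$ by $\tilde c^n_{\varphi_n(t)}-\tilde c^n_{\tau_j}$, and likewise for $r^n$. The range $t\le\tau_j+L\ep^2$ contributes $O(\ep^3)$ in $L^2$. On the remaining range $\varphi_n(t)\ge\tau_j$. There the drift contributes $O(h^2)$, and the martingale part contributes a martingale difference of size $O(h^{3/2})$ in $L^2$. So $\|e_j'\|_2\lesssim h^{3/2}$ and $\sum_je_j'=O_p(\ep^3/h+h)=o_p(\ep)$.

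By Lemma \ref{forms}, $\|he_j\|_2\lesssim h\ep\le h^{3/2}$. The double integrals in $he_j$ sum to $O(h)$. In the single integrals, write $\mu^n_t=\mu_{\tau_j}+(\mu^n_t-\mu_{\tau_j})$ and recall that $\|hf_t\|_2\lesssim\ep$. The first part gives martingale differences whose sum is $O_p(\ep h^{1/2})$. The second part has total $L^1$ norm at most a constant times $\ep\sum_j\int_{B_j}\|\mu^n_t-\mu_{\tau_j}\|_2dt$. This is $o(\ep)$ by [A] and dominated convergence.
\end{proof}

\begin{lemma}\label{conditions}
The $\zeta_j$ are martingale differences with $\|\zeta_j\|_4\lesssim h^{1/2}$. For each $t\le T$ and each bounded martingale $N$,
\begin{gather}
\sum_{\tau_{j+1}\le t}E[\zeta_j^2|\F_{\tau_j}]-\int_0^tA\cdot\gamma_{n,i}(\Sigma_s)A\,ds\to^p0,\label{cv}\\
\sum_{\tau_{j+1}\le t}E[\zeta_j(N_{\tau_{j+1}}-N_{\tau_j})|\F_{\tau_j}]\to^p0.\label{co}
\end{gather}
\end{lemma}

\begin{proof}
The moment bound follows from Lemma \ref{forms}. That lemma and Lemma \ref{kernels} (b) give $E[\zeta_j^2|\F_{\tau_j}]=hA\cdot\gamma_{n,i}(\Sigma_{\tau_j})A+o(h)$ in $L^1$, uniformly in $j$. The uniform Lipschitz property then yields (\ref{cv}).

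Write $\zeta_j=\int_{B_j}\bar g_s^\star dZ_s$ with $\bar g=hg/\ep$. Then $\|\bar g_s\|_q\lesssim1$, and $E[\bar g_s|\F_{\tau_j}]=0$ for $s\in B_j$. The summands of (\ref{co}) equal $E[\int_{B_j}\bar g^\star d[Z,N]\,|\F_{\tau_j}]$.

For the jump part of $[Z,N]$, split at $|\Delta N|=\kappa$. H\"older's inequality and (\ref{jumps}) give
\begin{align*}
E\sum_s|\bar g_s||\Delta Z_s||\Delta N_s|\lesssim
\Bigl(E\sum_s|\Delta N_s|^21_{\{|\Delta N_s|\le\kappa\}}\Bigr)^{1/2}+\ep^{1/2}\bigl(\kappa^{-2/3}E[N]_T\bigr)^{3/4}.
\end{align*}
This tends to zero when $n\to\infty$ and then $\kappa\to0$.

The continuous part of $[Z,N]$ has density $y^n=(\sigma^ny^0,\beta^ny^0)$, where $y^0=d\langle w,N\rangle/dt\in L^2(P\otimes dt)$. By [A] and [B], $y^n$ converges in $L^2(P\otimes dt)$. Approximate its limit within $\kappa$ by a bounded continuous adapted process $y$. Replacing $y^n_s$ by $y_{\tau_j}$ on each $B_j$ changes the sum by $O(\kappa)+o(1)$ in $L^1$. After this replacement every conditional expectation is zero. This proves (\ref{co}).
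\end{proof}

We use Jacod's stable limit theorem \cite[Theorem 2.2.15]{JP} in the following form. Consider vector-valued martingale differences along partitions by stopping times with vanishing mesh. Suppose that their cumulated conditional covariances converge in probability, at each $t$, to a continuous adapted process $\mathcal V_t$, that the sum of their conditional fourth moments tends to zero in probability, and that (\ref{co}) holds for every bounded martingale. Then their sum converges stably to a variable that is $N(0,\mathcal V_T)$ given $\F$.

By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\gamma_{n,i}$ converges uniformly on $\mathcal K$. Along it, $\Gamma_{n,i}$ converges to a positive definite $\Gamma_{\infty,i}$. The $\zeta_j$ are linear in $A$, and the part of $[0,T]$ outside the blocks $B_2,\dots,B_{j_n}$ contributes $O(h)=o(\ep)$ to $U_n$. Lemmas \ref{expansion} and \ref{conditions} therefore give, along this subsequence,
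\begin{align}\label{clt}
\ep^{-1}(\hat U_{n,i}-U_n)\to^{d_s}\Gamma_{\infty,i}^{1/2}N(0,I_{\Sy}).
\end{align}

By regularity of $c^n$ and Lemma \ref{expansion}, $\ep^{-1}A\cdot(\hat S^i_{j+1}-\hat S^i_j)$ equals $\zeta_{j+1}-\zeta_j$ up to a term of size $O(h^{3/2}/\ep)$ in $L^2$. The squares of these terms sum to $O_p(h^2/\ep^2)=o_p(1)$. Hence
\begin{align*}
A\cdot\hat\Gamma_{n,i}A=\sum_j\zeta_j^2-\sum_j\zeta_j\zeta_{j+1}+o_p(1).
\end{align*}
Both $\sum_j\zeta_j\zeta_{j+1}$ and $\sum_j(\zeta_j^2-E[\zeta_j^2|\F_{\tau_j}])$ are sums of martingale differences with total variance $O(h)$. By (\ref{cv}), $\hat\Gamma_{n,i}=\Gamma_{n,i}+o_p(1)$. Together with (\ref{clt}), this gives the studentized limit along the subsequence. That limit does not depend on the subsequence, so (a) follows.

For (c), the bounds $\delta^2d_{lk}^2\lesssim1/h$ and $\sum_l|W_l|\lesssim1$ show that the corrections to the $\hat S^1_j$ have total absolute value $O(\eta\tr[\bar M^n]_T)=O_p(\eta)$. If $b_n^{5/2}/a_n\to0$, this is $o_p(\ep)$. Omitting them then changes $\ep^{-1}\hat U_{n,1}$ and $\hat\Gamma_{n,1}$ by $o_p(1)$.
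\qed

\subsection*{Proof of Corollary \ref{ci} and Proposition \ref{adaptive}}

Since $U_n\to^pU$, $U$ is positive definite and $\nabla\rho(U)\ne0$, the corollary follows from (\ref{clt}) by the delta method and the same subsequence argument.

For the proposition, we first show that $\ep^{7/4}\le\hat h\le\ep^{5/4}$ with probability tending to one. Write $N_t=Y^{n,1}_t+Y^{n,2}_t$. If $\delta\ge a_n^{-1/2}$, then $\delta^{3/4}\asymp\ep^{3/2}$, which gives the lower bound. Otherwise $a_n\le4\ep^{-4}$, and at $t=\ep^{7/4}$ we have $t^{5/3}N_t=O_p(a_nt^{8/3})=O_p(\ep^{2/3})$. Monotonicity again gives the lower bound.

Next let $t$ be the last sampling time not exceeding $\ep^{5/4}$. For large $n$ we have $t\ge\delta^{3/4}$. Since $a_n\ge\ep^{-4}$, we have $a_nt^{8/3}\to\infty$ and $N_t/(a_nt)\to^p\tr v_0>0$. This gives the upper bound.

Now localize, and let $h$ be $\hat h$ clipped to the sampling times in $[\ep^{7/4},\ep^{5/4}]$. Then $h$ and the $\tau_j=jh$ are stopping times with finitely many values. All blocks used by the estimator lie after $h$. Conditionally on $\F_h$ they are deterministic, so the moment bounds above hold conditionally, with constants independent of $h$. The error terms involving $\varpi_n$, $\mu^n_t-\mu_{\tau_j}$ and $y^n_t-y_{\tau_j}$ still vanish, because $h\le\ep^{5/4}$. By (\ref{effvar}), $\gamma_{n,1}$ may be replaced in (\ref{cv}) by $\gamma_n$, which does not depend on $h$. Since the stable limit theorem allows stopping times, the proof concludes as before.
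\qed

\subsection*{Proof of Theorem \ref{lower}}

The last assertion follows from Corollary \ref{ci}. For the lower bound it suffices to work along one subsequence. We therefore assume $\eta\to\eta_\infty\in[0,\infty]$, so that $\gamma_n\to\gamma$.

First we construct the alternatives. In this proof $K$ is a large fixed number, and the blocks are redefined by $m=\lceil K\ell\rceil$, $h=m\delta$ and $\tau_j=jh$ for $0\le j<T/h$. Thus $K\ep^2\le h\le(K+1)\ep^2$. For $\Theta\in\Sy$, let $X^n$ start at $x_0$ and follow on $[\tau_j,\tau_{j+1})$ the Euler scheme
\begin{gather}\label{euler}
dX^n_t=\mu_j\,dt+(c_j+\ep\,\gamma^{(j)}\Theta)^{1/2}dw_t,\\
\mu_j=\mu(\tau_j,X^n_{\tau_j}),\quad c_j=c(\tau_j,X^n_{\tau_j}),\quad
\gamma^{(j)}=\gamma(c_j,\diag\nu_j),\quad \nu_j=X^n_{\tau_j}.\notag
\end{gather}
Stop it if it reaches $\partial\mathcal O$ or if the matrix in (\ref{euler}) is not positive definite. Let $Y^n$ be the doubly stochastic Poisson process with intensity $a_nX^n$.

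Fix $\kappa>0$. Choose a compact rectangle $\mathcal O_0\subset\mathcal O$ such that $X$ stays in its interior with probability at least $1-\kappa$. Alter $\mu$ and $c$ outside $\mathcal O_0$, so that on $[0,T+1]\times\mathbb{R}^2$ they are bounded with two bounded derivatives and $c$ is uniformly positive definite. Replace $\nu_j$ by $\nu(X^n_{\tau_j})$, where $\nu$ is smooth with bounded derivatives, takes values in a compact subset of $\mathcal O$, and is the identity on $\mathcal O_0$.

For each $\Theta$, the usual Gronwall estimate shows that the altered scheme converges to the altered diffusion. Its covariance is regular by It\^o's formula, with $\varphi_n(t)=\tau_j$ on $[\tau_j,\tau_{j+1})$. Take as its noise the compensated counting process with intensity $a_n\nu(X^n)$. It then satisfies [A] and [B] with $r=0$, and it agrees with the original model with probability at least $1-\kappa-o(1)$. As $\kappa$ is arbitrary, (\ref{euler}) defines a member of $\mathcal M(X)$ for every $K$ and $\Theta$.

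From now on we use the altered scheme, continued to the end of the last block. Let $f_{jk}$ be the mean of $X^n-X^n_{\tau_j}$ over the $k$th cell of block $j$, $1\le k\le m$. Let $\chi$ be smooth and compactly supported, with $|\chi|\le1/2$ and $\chi(x)=x$ near $0$. Given the path, we take the cell counts to be independent Poisson variables with means
\begin{align}\label{means}
a_n\delta\,\nu_j^\iota\bigl\{1+\chi(f_{jk}^\iota/\nu_j^\iota)\bigr\}\qquad(\iota=1,2).
\end{align}
Since $\max_{j,k}|f_{jk}|\to^p0$, these are the original means with probability at least $1-\kappa-o(1)$.

We give the statistician all the $X^n_{\tau_j}$ in addition to the counts. If $\eta_\infty=0$, we also reveal the $f_{jk}$; the counts then do not affect likelihood ratios. Let $P_\Theta$ be the law of the enlarged data. For $|\Theta|>\ep^{-1/2}$ set $P_\Theta=P_0$, which affects a fixed $\Theta$ for only finitely many $n$.

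Given the past, the law of the data of one block depends only on the drift $\mu$, the level $\nu$ and the covariance $c$ used in that block. The standardized increment $\xi=h^{-1/2}(X^n_{\tau+h}-X^n_\tau-\mu h)$ is $N(0,c)$. Moreover $f_k=h^{1/2}\bar\psi_k$, where $\bar\psi_k$ is the mean over $[(k-1)/m,k/m]$ of
\begin{align*}
\psi(s)=s(\xi+h^{1/2}\mu)+c^{1/2}\mathsf B_s,
\end{align*}
and $\mathsf B$ is a standard two-dimensional Brownian bridge independent of $\xi$. Let $\mathsf p_c>0$ be the density of $\xi$ and the counts, or of $\xi$ and $(f_k)$ if $\eta_\infty=0$. Let $s_c(H)$ be the derivative of $\log\mathsf p_c$ in the direction $H\in\Sy$.

\begin{lemma}\label{block}
Fix $K$. Uniformly for $(\mu,\nu,c)$ in compact sets with $\nu\in\mathcal O$ and $c>0$, and for small $H$,
\begin{gather}
E_c[s_c(H)^4]\lesssim|H|^4,\qquad
\bigl\|\sqrt{\mathsf p_{c+H}}-\sqrt{\mathsf p_c}-\tfrac12s_c(H)\sqrt{\mathsf p_c}\bigr\|_{L^2}\lesssim|H|^2,\label{dqm}\\
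E_c[s_c(H)]=0,\qquad
E_c[s_c(H)^2]=\frac12\sum_{l=0}^mH\cdot\D(c+\eta u_lv)H+o(1)|H|^2,\label{fisher}
\end{gather}
where $v=\diag\nu$.
\end{lemma}

\begin{proof}
Let dots denote derivatives in a unit direction of $\Sy$. The second derivative of $\sqrt{\mathsf p}$ is $\sqrt{\mathsf p}\,\{\ddot{\mathsf p}/(2\mathsf p)-(\dot{\mathsf p}/\mathsf p)^2/4\}$. By Taylor's formula and Minkowski's inequality, (\ref{dqm}) follows from the locally uniform bound
\begin{align}\label{mom}
E_c[(\dot{\mathsf p}_c/\mathsf p_c)^4]+E_c[(\ddot{\mathsf p}_c/\mathsf p_c)^2]\lesssim1.
\end{align}
In turn, (\ref{dqm}) and $\int\mathsf p_c=1$ imply that the score is centred.

\emph{A Gaussian experiment.} Suppose that we observe $\xi$ and
\begin{align}\label{gauss}
f_k+(a_n\delta)^{-1/2}v^{1/2}\varepsilon_k\qquad(1\le k\le m),
\end{align}
with independent standard normal vectors $\varepsilon_k$. Put $x_k=(k-\frac12)/m$. The cell means of a scalar bridge have covariances
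\begin{align*}
x_k\wedge x_{k'}-x_kx_{k'}-(6m)^{-1}1_{\{k=k'\}}.
\end{align*}
With odd reflection at $0$ and $1$, the second difference in $k$ of $x_k\wedge x_{k'}-x_kx_{k'}$ is $-m^{-1}1_{\{k=k'\}}$. So the covariance matrix has eigenvectors $(\sin\pi lx_k)_k$, $1\le l\le m$, with eigenvalues
\begin{align*}
\frac1m\Bigl(\frac1{2-2\cos(\pi l/m)}-\frac16\Bigr)=\frac1{mu_l}.
\end{align*}
Subtract from (\ref{gauss}) the known linear part, pass to this basis, and rescale. The experiment becomes that of independent vectors $N(0,C_l)$ with $C_l=c+\eta u_lv$, $0\le l\le m$, where $l=0$ corresponds to $\xi$. Its Fisher information is the sum in (\ref{fisher}). It satisfies (\ref{mom}), because $\sum_l|C_l^{-1}|\lesssim1$ for fixed $K$.

If $\eta_\infty=0$, then $m$ is bounded and our experiment is (\ref{gauss}) without noise. The same computation applies with $C_l=c$, which proves the lemma in this case. Assume now that $\eta_\infty>0$. Then $a_nh^2=m^2/\eta$ is bounded.

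\emph{Moments for the counts.} Let $\Lambda$ be the log-likelihood of $\xi$ and the counts $N_k^\iota$ given $\mathsf B$. Write the means (\ref{means}) as $\exp(y_k^\iota)$. With $\xi$ and $\mathsf B$ held fixed,
\begin{align*}
|\dot y_k^\iota|+|\ddot y_k^\iota|\lesssim h^{1/2}(1+\sup|\mathsf B|)^2,\qquad
\sum_{k,\iota}\exp(y_k^\iota)\lesssim a_nh\lesssim h^{-1}.
\end{align*}
The contributions of the counts to $\dot\Lambda$ and $\ddot\Lambda$ are
\begin{align*}
\sum(N-e^y)\dot y\qquad\text{and}\qquad\sum(N-e^y)\ddot y-\sum e^y\dot y^2.
\end{align*}
Given $\xi$ and $\mathsf B$, the cumulant of order $q\ge2$ of the first sum is $\sum e^y\dot y^q$, and similarly for the second. These cumulants are bounded by polynomials in $\sup|\mathsf B|$, uniformly in $n$. The contribution of $\xi$ is a quadratic polynomial in $\xi$. Hence $\dot\Lambda$ and $\ddot\Lambda$ have bounded moments of every order. The same derivative bounds justify differentiation under the integral over $\mathsf B$, which gives
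\begin{align*}
\dot{\mathsf p}_c/\mathsf p_c=E_c[\dot\Lambda\mid\xi,N],\qquad
\ddot{\mathsf p}_c/\mathsf p_c=E_c[\ddot\Lambda+\dot\Lambda^2\mid\xi,N].
\end{align*}
Jensen's inequality yields (\ref{mom}).

\emph{Comparison of Hellinger distances.} We claim that the Hellinger distance between two parameters $c$ and $c'$ is the same, up to $o(1)$, for the counts and for (\ref{gauss}). To prove this uniformly, we may take a subsequence along which $\mu,\nu,c,c'$ and $a_nh^2$ converge, and $m$ is constant or tends to infinity. Fix $\xi$. In either experiment, use the law of the observations when $f=0$ as reference measure. Let $\mathcal L_n(c,\mathsf B)$ be the likelihood ratio given $\mathsf B$.

Consider finitely many fixed continuous paths $\mathsf B$, each combined with $c$ or $c'$. Then $\max_k|f_k|=O(h^{1/2})$, so for the counts and large $n$,
\begin{align*}
\log\mathcal L_n=\sum_{k,\iota}(N_k^\iota-a_n\delta\nu^\iota)\log\Bigl(1+\frac{f_k^\iota}{\nu^\iota}\Bigr)
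-\frac{a_n\delta}2\sum_kf_k^\star v^{-1}f_k+O(a_nh^{5/2}).
\end{align*}
Here $a_nh^{5/2}\to0$. Expand the Poisson characteristic function to second order; the error in its logarithm is again $O(a_nh^{5/2})$. Thus these log-likelihood ratios are jointly asymptotically normal under the reference measure. The limit covariance for two paths $\psi$ and $\psi^\circ$ is
\begin{align*}
\lim_n\ a_nh^2\,\frac1m\sum_k\bar\psi_k^\star v^{-1}\bar\psi^\circ_k,
\end{align*}
and each limit mean is minus half the variance. For (\ref{gauss}) the log-likelihood ratios are exactly normal and have the same limits.

Now let $\mathsf B_1,\dots,\mathsf B_M$ be independent bridges, independent of the observations. The vector $(\mathcal L_n(c,\mathsf B_i),\mathcal L_n(c',\mathsf B_i))_{i\le M}$ has the same limit law in both experiments. Its coordinates and their limits are nonnegative with mean one, so they are uniformly integrable. Given the observations, the $\mathcal L_n(c,\mathsf B_i)$ are i.i.d., and their mean is the marginal likelihood ratio $\bar{\mathcal L}_n(c)$. Let $\mathcal L_{n,M}(c)$ be their average. Truncation at a level $x$ gives
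\begin{align*}
E|\mathcal L_{n,M}(c)-\bar{\mathcal L}_n(c)|\le xM^{-1/2}+2E[\mathcal L_n1_{\{\mathcal L_n>x\}}].
\end{align*}
Hence the left side tends to zero as $M\to\infty$, uniformly in $n$.

For fixed $M$, the expectation of $\{\mathcal L_{n,M}(c)\mathcal L_{n,M}(c')\}^{1/2}$ has the same limit in both experiments. For nonnegative variables of mean one,
\begin{align*}
E\bigl|\sqrt{VV'}-\sqrt{WW'}\bigr|\le(E|V-W|)^{1/2}+(E|V'-W'|)^{1/2}.
\end{align*}
So the affinities $E[\{\bar{\mathcal L}_n(c)\bar{\mathcal L}_n(c')\}^{1/2}]$ of the two experiments differ by $o(1)$. They are bounded by one. Integrating over $\xi$ against the geometric mean of the densities of $N(0,c)$ and $N(0,c')$ proves the claim.

Finally take $c'=c+tH$ with $|H|=1$. Both experiments satisfy (\ref{dqm}), so the square roots of their Fisher informations differ by $O(t)+o(1)/t$. Letting $n\to\infty$ and then $t\to0$ proves (\ref{fisher}).
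\end{proof}

Let $s_j$ be the score of block $j$ at $c_j$, and let $E_j$ denote conditional expectation under $P_0$ given the earlier blocks. Define $\Delta_n\in\Sy$ and self-adjoint operators $\mathcal J_n$ and $\Gamma_n^*$ by
\begin{align*}
\Theta\cdot\Delta_n=\sum_js_j(\ep\gamma^{(j)}\Theta),\quad
\Theta\cdot\mathcal J_n\Theta=\sum_jE_j[s_j(\ep\gamma^{(j)}\Theta)^2],\quad
\Gamma_n^*=h\sum_j\gamma^{(j)}.
\end{align*}
All three are functions of the enlarged data. Since $\frac12\ep^2m\,\mathcal I_n=h\gamma_n^{-1}$ and $\ep^2\le h/K$, equations (\ref{riemann}) and (\ref{fisher}) give, for large $n$,
\begin{align}\label{info}
|\mathcal J_n-\Gamma_n^*|\le L'/K,\qquad I_{\Sy}/L'\le\Gamma_n^*\le L'I_{\Sy},
\end{align}
with a deterministic constant $L'$ independent of $K$. In particular $\Delta_n$ is tight under $P_0$.

\begin{lemma}\label{laq}
For each $\Theta$, the likelihood ratio $\mathcal Z_n(\Theta)=dP_\Theta/dP_0$ is uniformly integrable under $P_0$, and
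\begin{align*}
\log\mathcal Z_n(\Theta)=\Theta\cdot\Delta_n-\tfrac12\Theta\cdot\mathcal J_n\Theta+o_{P_0}(1).
\end{align*}
\end{lemma}

\begin{proof}
Write $\mathcal Z_n(\Theta)=\prod_j(1+y_j)^2$, where $1+y_j$ is the square root of the likelihood ratio of block $j$. By Lemma \ref{block}, $y_j=\frac12s_j+e_j$ with $s_j=s_j(\ep\gamma^{(j)}\Theta)$ and $E_j[s_j^4]+E_j[e_j^2]\lesssim\ep^4$. There are $O(\ep^{-2})$ blocks. Hence $\max_j|y_j|\to^p0$, both $\sum_jy_j^2$ and $\sum_jE_j[y_j^2]$ equal $\frac14\Theta\cdot\mathcal J_n\Theta+o_p(1)$, and
\begin{align*}
2\sum_j(y_j-E_j[y_j])=\Theta\cdot\Delta_n+o_p(1).
\end{align*}
Since $E_j[(1+y_j)^2]=1$, we have $2E_j[y_j]=-E_j[y_j^2]$. The expansion now follows from $2\log(1+y)=2y-y^2+O(|y|^3)$.

The same argument under $P_\Theta$, with base points $c_j+\ep\gamma^{(j)}\Theta$ and the opposite direction, shows that $\log\mathcal Z_n(\Theta)$ is tight under $P_\Theta$. As $E_0[\mathcal Z_n1_{\{\mathcal Z_n>x\}}]=P_\Theta(\mathcal Z_n>x)$, this gives uniform integrability.
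\end{proof}

Put $U_n^*=h\sum_jc_j$, $A_n=\nabla\rho(U_n^*)$ and $\Xi_n^*=A_n\cdot\Gamma_n^*A_n$. By (\ref{euler}), $U_n=U_n^*+\ep\Gamma_n^*\Theta+O(h)$, so
\begin{align*}
R_n=\rho(U_n^*)+\ep A_n\cdot\Gamma_n^*\Theta+O(\ep^2).
\end{align*}
The variable $\Xi_n^*$ is bounded away from zero. On the event that $X$ stays in the interior of $\mathcal O_0$, we have $\Xi_n^*-\Xi_n\to^p0$. Therefore, for the member of $\mathcal M(X)$ indexed by $K$ and $\Theta$,
\begin{align}\label{reduce}
P\bigl(|\tilde R_n-R_n|\le z\ep\,\Xi_n^{1/2}\bigr)\le P_\Theta(F_\Theta)+\kappa+o(1),
\end{align}
where
\begin{align*}
F_\Theta=\Bigl\{\bigl|\ep^{-1}(\tilde R_n-\rho(U_n^*))-A_n\cdot\Gamma_n^*\Theta\bigr|\le(1+\kappa)z\sqrt{\Xi_n^*}\Bigr\}.
\end{align*}

Let $\Pi=N(0,KI_{\Sy})$ and $\tilde{\mathcal Z}_n(\Theta)=\exp(\Theta\cdot\Delta_n-\frac12\Theta\cdot\mathcal J_n\Theta)$. By (\ref{info}) we can choose $K$ such that $\mathcal J_n+K^{-1}I_{\Sy}\le(1+\kappa)^2\Gamma_n^*$ for large $n$. For fixed data, the probability measure proportional to $\tilde{\mathcal Z}_n\,d\Pi$ is normal with covariance $(\mathcal J_n+K^{-1}I_{\Sy})^{-1}$. Under it, $A_n\cdot\Gamma_n^*\Theta$ has variance at least $\Xi_n^*/(1+\kappa)^2$. Among intervals of a given length, a normal law gives most mass to the one centred at its mean. Consequently
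\begin{align}\label{post}
\int1_{F_\Theta}\tilde{\mathcal Z}_n\,d\Pi\le\bar p\int\tilde{\mathcal Z}_n\,d\Pi,\qquad
\bar p=2\Phi\bigl((1+\kappa)^2z\bigr)-1.
\end{align}

On $\{|\Delta_n|\le x\}$ we have $\tilde{\mathcal Z}_n(\Theta)\le e^{x|\Theta|}$. Lemma \ref{laq} and dominated convergence give
\begin{align*}
\int E_0\bigl[|\mathcal Z_n-\tilde{\mathcal Z}_n|1_{\{|\Delta_n|\le x\}}\bigr]\,d\Pi\to0.
\end{align*}
Multiply (\ref{post}) by $1_{\{|\Delta_n|\le x\}}$, take expectations under $P_0$, and replace $\tilde{\mathcal Z}_n$ by $\mathcal Z_n$ on both sides. We obtain
\begin{align*}
\limsup_n\int P_\Theta(F_\Theta)\,d\Pi\le\bar p+\int\limsup_nP_\Theta(|\Delta_n|>x)\,d\Pi.
\end{align*}
By uniform integrability, $\Delta_n$ is tight under each $P_\Theta$. The last integral therefore tends to zero as $x\to\infty$. By Fatou's lemma there is a $\Theta$ with $\liminf_nP_\Theta(F_\Theta)\le\bar p$. By (\ref{reduce}), the infimum in the theorem is at most $\bar p+\kappa$. Letting $\kappa\to0$ completes the proof.
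\qed

\subsection*{Proof of Corollary \ref{short}}

Suppose that such a $\theta$ exists. Take $\theta'\in(\theta,1)$, and let $\tilde R_n$ be the midpoint of $\mathcal C_n$. By Corollary \ref{ci}, $|\mathcal C_{n,1}|=2z_\alpha\ep\,\Xi_n^{1/2}(1+o_p(1))$. So, throughout $\mathcal M(X)$,
\begin{align*}
\liminf_nP\bigl(|\tilde R_n-R_n|\le\theta'z_\alpha\ep\,\Xi_n^{1/2}\bigr)\ge1-\alpha>2\Phi(\theta'z_\alpha)-1.
\end{align*}
This contradicts Theorem \ref{lower}.
\qed

\section{Example}\label{example}

As in \cite[Section 5]{K}, let $X^1$ and $X^2$ be geometric Brownian motions with positive volatilities and with correlation in $(-1,1)$. Let $Y^n$ be the doubly stochastic Poisson process with intensity $a_nX$, and let $a_n=b_n^\theta$. This model is covered by Remark \ref{remC} and has the law of a diffusion (\ref{sde}). Hence, for every $\theta>0$, the interval $\mathcal C_{n,1}$ with block length $\hat h$ has asymptotic level $1-\alpha$ and is shortest in the sense of Corollary \ref{short}.

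For $\theta>5/2$ the theorems of \cite{K} apply. With $A=\nabla\rho(U)$, the asymptotic variance given there equals $\frac94\int_0^T\tr(Ac_tAc_t)\,dt$. By (\ref{limits}), ours is $2\int_0^T\tr(Ac_tAc_t)\,dt$. The ratio $9/8$ is the one known for second differences of integrated diffusions (Gloter \cite{G}).

For $\theta\le5/2$ those theorems apply only after the cells are merged into $o(a_n^{2/5})$ larger cells. This range includes the values $\theta=2$ and $\theta=2.5$, for which \cite{K} reports that the simulated errors of the variance estimators do not tend to zero. Table \ref{tab} compares the lengths.

\begin{table}[ht]
\centering
\caption{Order of the length of the confidence interval; $a_n=b_n^\theta$}\label{tab}
\begin{tabular}{cccc}
\hline
$\theta$ & interval of \cite{K} & $\mathcal C_{n,1}$ and the lower bound & limit of the ratio\\
\hline
$\theta>5/2$ & $b_n^{-1/2}$ & $b_n^{-1/2}$ & $\sqrt{8/9}$\\
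$2\le\theta\le5/2$ & $\gg a_n^{-1/5}$ & $b_n^{-1/2}$ & $0$\\
$0<\theta<2$ & $\gg a_n^{-1/5}$ & $a_n^{-1/4}$ & $0$\\
\hline
\end{tabular}
\end{table}

These comparisons are first-order asymptotic statements. We have not studied finite-sample behaviour. Nor do we give convergence rates for the variance estimators themselves, as parts (b) and (c) of the theorems in \cite{K} do when the noise is negligible.

\end{document}
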